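# Skill erosion, community structure and a sharp weak-selection limit to the reversibility of AI adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** When reliance on AI erodes skill, a population may keep using AI although its members would earn more as independent experts. In Lambiotte's well-mixed model, where expert work earns 1, lone non-users spread at weak selection only if AI pays less than $\rho/(1+\rho)$, with $\rho$ the rate of learning relative to that of imitation. We determine how far a social network can raise this threshold of return. We consider many copies of an arbitrary fixed, weighted and directed graph, joined by random contacts, without crowding or exploration. At weak selection, if skills erode at least as fast as they are learned, the threshold never exceeds $1-1/(4+2\rho)$, and weakly coupled pairs come arbitrarily close to this value. At finite selection, the well-mixed threshold is the lowest among undirected networks, and weakly coupled pairs raise it from $0.32$ to $0.75$ for the parameters of the original study. On undirected networks, at weak selection and equal rates of learning and erosion, any gain in the threshold of return lowers the threshold of adoption by at least a third as much. Examples show that the upper bound fails if erosion is more than three times slower than learning, or if partners are periodically redrawn.

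## I. Introduction

A tool that does our work for us also removes the practice that would let us do without it. This effect has long been discussed for automation [1], and several recent models find that it can lead to lasting dependence on artificial intelligence (AI) [2–5]. In those of Frigerio et al. [4] and Lambiotte [5], agents imitate successful peers, and each carries a skill that grows with independent work and decays with AI use.

Lambiotte describes the resulting lock-in by two thresholds on the payoff $b$ of AI-assisted work. AI spreads among experts if $b>1$. A lone non-user, or *holdout*, spreads among deskilled AI users if $b<\theta^*$, where $\theta^*=\rho/(1+\rho)$ at weak selection. Neither threshold depends on the rate of erosion. These results concern a well-mixed population, and networks of communities are proposed in Ref. [5] as an extension. Such networks should help, since holdouts who mostly observe one another have time to relearn. Here, we ask how much they can help. Can a suitable network make return possible whenever expert work is worth more than AI-assisted work?

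After defining the model (Sec. II) and its invasion criteria (Sec. III), we first show that the answer is negative at weak selection, for fixed networks and erosion at least as fast as learning (Sec. IV). The supremum of the threshold of return over all such networks is exactly $1-1/(4+2\rho)$. For slowly adapting skills, structure can thus raise the threshold from $0$ to $3/4$, and no further. We also solve the extremal structure, weakly coupled pairs, at finite selection, and show that no undirected network does worse than $\theta^*$.

Second, we ask what an easier return costs (Sec. V). On undirected networks, at weak selection and equal rates of learning and erosion, it always lets inferior AI invade experts. In this setting, the two thresholds of Ref. [5] cannot be improved together.

Third, we show that the upper bound needs its assumptions on erosion and on fixed ties (Sec. VI). We discuss the results in Sec. VII.

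Several of our tools are classical. Counting outbreaks rather than individuals comes from household epidemics and metapopulation ecology [6,7]. Expanding around the voter model [8], with agents weighted by their reproductive values, is standard in evolutionary graph theory [9–11]. The closest work is that of Allen et al. [10], who relate coalescence times to return probabilities and find that strong pairwise ties best promote cooperation. The sum rule behind our bound adapts their identity to payoffs that depend on an agent's own past. For best-response dynamics without memory, a bound on contagion over all networks is due to Morris [12].

## II. Model

The agents are those of Ref. [5], without crowding or exploration. Agent $i$ is a non-user ($h_i=1$) or an AI user ($h_i=0$) and has a skill $s_i\in[0,1]$. A non-user earns $\pi_i=s_i$, and an AI user earns $\pi_i=b\in[0,1]$. At each revision, an agent observes a peer $j$ and copies them with probability $\frac12+\frac\beta2(\pi_j-\pi_i)$, where $0<\beta<1$ is the strength of selection. We choose the unit of time so that every agent revises at rate 2. Skills obey

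$$\dot s_i=\rho_{\rm H}\,h_i(1-s_i)-\rho_{\rm A}(1-h_i)\,s_i, \tag{1}$$

where $\rho_{\rm H},\rho_{\rm A}>0$ are the dimensionless rates of learning and erosion of Ref. [5]. We write $\rho$ when they are equal.

The population consists of many copies of a *community* with $n$ positions. The agent at position $i$ observes position $j$ of the same community with probability $p_{ij}$, where $p_{ii}=0$. With the remaining probability $\nu_i=1-\sum_jp_{ij}$, they look outside, at a random other community, and observe its position $j$ with probability $q_j$. The matrix $P=(p_{ij})$ and the distribution $q$ are arbitrary, except that a chain of observations must lead outside from every position. Then $\Lambda=I-P$ has a nonnegative inverse. The well-mixed population is the case $n=1$.

Consider a random walk that follows the observations at rate 1 until it leaves the community, and define

$$v=q\Lambda^{-1},\qquad \tau=\max_i(\Lambda^{-1}\mathbf 1)_i,\qquad w_{ij}=\tfrac12(v_ip_{ij}+v_jp_{ji}). \tag{2}$$

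Thus $v_i$ is the mean time spent at $i$ by a walk started from $q$, and $\tau$ is the longest mean exit time. We have $\sum_iv_i\nu_i=1$ and $\sum_iv_i\le\tau$. We call the network *undirected* if $v_ip_{ij}=v_jp_{ji}$ for all $i,j$.

As in Ref. [5], we define invasion through the branching process that describes a rare behaviour in an infinite population. An *outbreak* of holdouts starts from one non-user in a community whose skills are all 0, while all outsiders use AI. It ends when the community contains no non-user. Every outsider that it converts starts a new outbreak. Holdouts invade if the mean number $R_{\rm H}$ of these new outbreaks exceeds 1. The number $R_{\rm A}$ is defined in the same way for a lone AI user among non-users of skill 1.

## III. Outbreak dynamics

In this section, we show that invasion depends on the skills found at the two ends of the links that join a non-user to an AI user.

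During an outbreak of holdouts, agent $i$ observes an AI user with probability $x_i=1-(Ph)_i$. Their switching rates are

$$k_{\rm HA}=x_i\,[1-\beta(s_i-b)],\qquad k_{\rm AH}=\sum_jp_{ij}h_j\,[1+\beta(s_j-b)]. \tag{3}$$

As $\beta<1$, the outbreak ends within one unit of time with a probability bounded below, whatever its state. Its duration therefore has an exponential tail. For a function $f(h,s)$, we write

$$\langle f\rangle=\sum_k\nu_k\,\mathbb E_k\int_0^\infty f(h(t),s(t))\,dt,$$

where $\mathbb E_k$ refers to the outbreak started at position $k$. If a smooth function $F$ vanishes for $h=0$, Dynkin's formula gives the *balance equation*

$$\langle \mathcal LF\rangle=-\sum_k\nu_kF_k, \tag{4}$$

where $\mathcal LF$ is the drift of $F$ and $F_k$ its initial value in outbreak $k$.

New outbreaks start at position $k$ with probability proportional to $\nu_k$. A non-user at position $j$ creates them at rate $(\sum_k\nu_k)\,q_j[1+\beta(s_j-b)]$. Hence

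$$R_{\rm H}=\Big\langle\sum_jq_jh_j[1+\beta(s_j-b)]\Big\rangle.$$

The balance equation for $F=\sum_iv_ih_i$ reads

$$\Big\langle\sum_jq_jh_j\Big\rangle=1+\beta\Big\langle\sum_jh_j(s_j-b)\Big[v_jx_j+\sum_iv_ip_{ij}(1-h_i)\Big]\Big\rangle.$$

Combining the two, and using $v=vP+q$, we obtain the exact formula

$$R_{\rm H}=1+2\beta\Big\langle\sum_ih_i\,z_i(h)\,(s_i-b)\Big\rangle, \tag{5}$$

where

$$z_i(h)=v_i-\sum_jw_{ij}h_j=u_i+\sum_jw_{ij}(1-h_j),\qquad u_i=\tfrac12(q_i+v_i\nu_i).$$

Here $z_i$ is the total weight of the links between $i$ and AI users, and $u_i$ is the part due to outsiders, with $\sum_iu_i=1$.

For an outbreak of AI use, let $a_i=1-h_i$ and $d_i=1-s_i$. The advantage of AI over non-user $i$ is $b-1+d_i$, and the same computation gives

$$R_{\rm A}=1+2\beta\Big\langle(b-1)\sum_ia_iz_i(a)+\sum_{i,j}w_{ij}(1-a_i)\,a_j\,d_i\Big\rangle. \tag{6}$$

At $\beta=0$, the process $(a,d)$ has the law of an outbreak of holdouts $(h,s)$, with $\rho_{\rm H}$ and $\rho_{\rm A}$ exchanged.

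Let $\langle\cdot\rangle_0$ denote the bracket at $\beta=0$, and set

$$Z=\sum_i\langle h_iz_i\rangle_0,\qquad S_{\rm H}=\sum_i\langle h_iz_is_i\rangle_0,\qquad S_{\rm A}=\sum_{i,j}w_{ij}\langle(1-h_i)h_js_i\rangle_0 .$$

At $\beta=0$ we have $\mathcal Lh=-\Lambda h$, so that Eq. (4) gives $\langle h_i\rangle_0=1$ and hence $Z\ge1$. The *weak-selection thresholds* of return and adoption are

$$\theta_{\rm ret}=S_{\rm H}/Z,\qquad \theta_{\rm ad}=1-S_{\rm A}/Z, \tag{7}$$

with the two rates exchanged in $S_{\rm A}$ when they differ. Indeed, we prove in Appendix A that, for $\beta\tau\le1/4$,

$$R_{\rm H}=1+2\beta Z(\theta_{\rm ret}-b+\epsilon_{\rm H}),\qquad R_{\rm A}=1+2\beta Z(b-\theta_{\rm ad}+\epsilon_{\rm A}), \tag{8}$$

where $|\epsilon_{\rm H}|,|\epsilon_{\rm A}|\le20\gamma\beta\tau^2$ and $\gamma=\max(\rho_{\rm H}/\rho_{\rm A},\rho_{\rm A}/\rho_{\rm H})$.

It is useful to run all neutral outbreaks at once. Let each agent, at rate 1, copy the *label* of the peer they observe, and draw a new label whenever they look outside. We run this process from time $-\infty$, which is possible because the lineage obtained by tracing a label backwards eventually leaves the community. Let $h^\alpha_i$ indicate that $i$ holds label $\alpha$, and let $s_i^\alpha$ be the skill obtained from $h_i^\alpha$ by Eq. (1). Labels are born at position $k$ at Poisson rate $\nu_k$, and each then evolves as a neutral outbreak. Summing over times of birth gives, for $f\ge0$,

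$$\langle f\rangle_0=\mathbb E\sum_\alpha f(h^\alpha,s^\alpha), \tag{9}$$

where the right-hand side is evaluated at time 0.

## IV. Thresholds of adoption and return on networks

### A. A sum rule and a ceiling

Each threshold involves a correlation between three variables. We now show that these correlations cancel in the sum of the thresholds. Let

$$G=\rho(\rho I+\Lambda)^{-1}=\int_0^\infty\rho e^{-\rho t}e^{-\Lambda t}\,dt,\qquad e_i=\langle h_ix_i\rangle_0\ge0.$$

Thus $G_{ii}$ is the probability that the walk started at $i$ is found at $i$ after an exponential time of mean $1/\rho$, the memory time of skills.

**Result 1.** *For equal rates and every community, $\theta_{\rm ret}\le\theta_{\rm ad}$ and*

$$\theta_{\rm ret}+\theta_{\rm ad}=1+\frac{\sum_iv_ie_iG_{ii}}{\sum_iv_ie_i},\qquad\text{with}\qquad\frac{\rho}{1+\rho}\le G_{ii}\le\frac{1+\rho}{2+\rho}. \tag{10}$$

To prove the identity, let $M_{ij}=\langle h_ih_j\rangle_0$ and $C_{ij}=\langle h_is_j\rangle_0$. For $i\ne j$, the product $h_ih_j$ vanishes initially, and its balance equation is $(\Lambda M+M\Lambda^{\mathsf T})_{ij}=0$. On the diagonal, $(\Lambda M)_{ii}=e_i$ by definition. The product $h_is_j$ also vanishes initially, and $\dot s_j=\rho(h_j-s_j)$. Therefore

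$$\Lambda M+M\Lambda^{\mathsf T}=2\,\mathrm{diag}(e),\qquad \Lambda C=\rho(M-C), \tag{11}$$

and the second equation gives $C=GM$.

Let $V=\mathrm{diag}(v)$ and $W=(w_{ij})$, so that $V-W=\frac12(V\Lambda+\Lambda^{\mathsf T}V)$. Then $Z=\mathrm{tr}[(V-W)M]=\sum_iv_ie_i$. In $S_{\rm H}-S_{\rm A}$, the terms $h_ih_js_i$ cancel. Since $G$ commutes with $\Lambda$, we find

$$S_{\rm H}-S_{\rm A}=\mathrm{tr}[(V-W)GM]=\tfrac12\,\mathrm{tr}\big[VG(\Lambda M+M\Lambda^{\mathsf T})\big]=\sum_iv_ie_iG_{ii}.$$

Dividing by $Z$ gives the identity. Note that no symmetry of the network was used.

For the bounds on $G_{ii}$, the diagonal of $G(\rho I+\Lambda)=\rho I$ reads

$$(1+\rho)G_{ii}=\rho+\sum_{k\ne i}G_{ik}p_{ki}.$$

The last sum lies between $0$ and $1-G_{ii}$, because $G$ is nonnegative with row sums at most 1.

It remains to show that $S_{\rm H}+S_{\rm A}\le Z$. We use Eq. (9). For equal rates, $s_i^\alpha=\int_0^\infty\rho e^{-\rho t}h_i^\alpha(-t)\,dt$, so that $\sum_\alpha s_i^\alpha=1$. Writing $\alpha_i$ for the current label of $i$, we get

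$$Z-S_{\rm H}-S_{\rm A}=\sum_iu_i\,\mathbb E\big[1-s_i^{\alpha_i}\big]+\sum_{i,j}w_{ij}\,\mathbb E\big[\mathbf 1_{\alpha_i\ne\alpha_j}\big(1-s_i^{\alpha_i}-s_i^{\alpha_j}\big)\big]\ge0, \tag{12}$$

which completes the proof. Our main bound follows.

**Result 2.** *For every community and all rates,*

$$\theta_{\rm ret}\le1-\frac{\min(1,\rho_{\rm A}/\rho_{\rm H})}{4+2\rho_{\rm H}}. \tag{13}$$

*If $\rho_{\rm A}\ge\rho_{\rm H}$, this bound is the supremum of $\theta_{\rm ret}$ over all communities.*

For equal rates, Result 1 gives $2\theta_{\rm ret}\le1+(1+\rho)/(2+\rho)$, which is Eq. (13).

For unequal rates, we use the fact that neutral behaviour does not depend on skill. Along a given history of behaviour, let $d=1-s$ be the true deficit of skill, and $d^*$ the deficit obtained when $\rho_{\rm A}$ is replaced by $\rho_{\rm H}$. Let $c=\min(1,\rho_{\rm A}/\rho_{\rm H})$. The difference $y=d-cd^*$ starts at $1-c\ge0$. It obeys $\dot y=-\rho_{\rm H}y$ during independent work, and

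$$\dot y=-\rho_{\rm A}y+\rho_{\rm A}(1-cd^*)-c\rho_{\rm H}(1-d^*)\ge-\rho_{\rm A}y$$

during AI use. Hence $d\ge cd^*$ at all times. As $1-\theta_{\rm ret}$ is an average of $d$ with weights that depend on behaviour only, Eq. (13) follows. Sharpness is shown in the next subsection.

By Eq. (8), the ceiling also applies at small positive $\beta$, uniformly in the size of the community. If the rates are equal, every agent looks outside with probability at least $\nu$, and $\beta\le\nu/4$, then $\tau\le1/\nu$, and holdouts fail whenever

$$b>1-\frac1{4+2\rho}+\frac{20\beta}{\nu^2}. \tag{14}$$

### B. Pairs approach the ceiling

The upper bound on $G_{ii}$ is approached when a walk that leaves $i$ almost always comes straight back. This suggests communities of two agents, with $p_{12}=p_{21}=1-\nu$ and $q=(\frac12,\frac12)$.

We first compute $\theta_{\rm ret}$, for any $\rho_{\rm A}$. Here $v_i=1/(2\nu)$, and the balance equation for $h_1h_2$ gives $\langle h_1h_2\rangle_0=1-\nu$. Thus $e_1=\nu(2-\nu)$ and $Z=2-\nu$. Setting $y=\langle h_1(1-h_2)s_1\rangle_0$, we have

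$$S_{\rm H}=\langle h_1s_1\rangle_0+(1-\nu)\,y/\nu .$$

The balance equations for $h_1s_1$ and $h_1(1-h_2)s_1$ give

$$\rho_{\rm H}\langle h_1(1-s_1)\rangle_0\le e_1,\qquad(2-\nu+\rho_{\rm H})\,y=\nu\big(\rho_{\rm H}+\langle h_1h_2s_1\rangle_0\big).$$

By the first relation, $\langle h_1s_1\rangle_0$ and $\langle h_1h_2s_1\rangle_0$ tend to 1 as $\nu\to0$. By the second, $y/\nu\to(1+\rho_{\rm H})/(2+\rho_{\rm H})$. Hence $\theta_{\rm ret}\to1-1/(4+2\rho_{\rm H})$, which completes the proof of Result 2.

Pairs can also be solved without assuming weak selection.

**Result 3.** *Fix $0<\beta<1$ and any rates, and let*

$$\theta_{\rm pair}=1-\frac1{4+2\rho_{\rm H}-\beta}. \tag{15}$$

*If $b<\theta_{\rm pair}$, then $R_{\rm H}>1>R_{\rm A}$ for all sufficiently small $\nu$. If $b>\theta_{\rm pair}$, both inequalities are reversed.*

Let $\delta=\beta(1-b)$ and $\kappa=2\beta/(2+\rho_{\rm H})$. For pairs,

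$$R_{\rm H}=\nu\,\mathbb E\int_0^\infty\sum_jh_j[1+\beta(s_j-b)]\,dt.$$

An outbreak alternates between mixed periods, with one holdout, and joint periods, with two. Each mixed period ends the outbreak with probability at least $(1-\beta)/2$. The number of periods thus has a geometric tail, uniformly in $\nu$, and we may let $\nu\to0$ period by period.

Mixed periods end at rate $2-O(\nu)$ and contribute $O(\nu)$. The first one leads to a joint period with limiting probability

$$\int_0^\infty e^{-2t}\big[1+\beta(1-e^{-\rho_{\rm H}t}-b)\big]dt=\tfrac12(1+\delta-\kappa).$$

A joint period ends at rate $\nu\sum_j[1-\beta(s_j-b)]$, and so lasts a time of order $1/\nu$, whereas skills approach 1 in a time of order 1. Its mean contribution therefore tends to $(1+\delta)/(1-\delta)$. In the following mixed period the holdout is an expert, and the outbreak ends with limiting probability $(1-\delta)/2$. Multiplying these factors gives

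$$R_{\rm H}\to\frac{1+\delta-\kappa}{2}\cdot\frac2{1-\delta}\cdot\frac{1+\delta}{1-\delta}. \tag{16}$$

A lone AI user converts an expert partner with limiting probability $(1-\delta)/2$. Each joint period of AI use contributes $(1-\delta)/(1+\delta)$ and, in the limit, erases both skills. The next mixed period then ends the outbreak with limiting probability $(1+\delta-\kappa)/2$. The limit of $R_{\rm A}$ is thus the inverse of Eq. (16). Finally, Eq. (16) exceeds 1 exactly when $4\delta>\kappa(1+\delta)$, i.e. when $b<\theta_{\rm pair}$.

For the default parameters of Ref. [5], $\beta=0.8$ and $\rho=0.4$, we find $\theta_{\rm pair}=0.75$, against $\theta^*=0.32$. At $b=0.6$, the value used there to illustrate lock-in, the limit (16) is about $1.9$, and holdouts spread.

### C. The well-mixed population sets the floor

We now show that the threshold $\theta^*$ of Ref. [5] is itself extremal.

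**Result 4.** *Fix $0<\beta<1$ and any rates, and let $R^*$ be the value of $R_{\rm H}$ in the well-mixed population. If $R^*>1$, i.e. if $b<\theta^*$, then $R_{\rm H}\ge R^*$ on every undirected network.*

Let $1+f(s)$ be the mean time before a well-mixed holdout of initial skill $s$ switches back. The function $f$ is smooth, and it is increasing because skill lowers the switching rate. It satisfies the backward equation

$$\rho_{\rm H}(1-s)f'(s)-[1-\beta(s-b)]f(s)=-\beta(s-b). \tag{17}$$

For $n=1$, Eqs. (4), (5) and (17) give $R^*=1+2f(0)$. Thus $f>0$ under our assumption.

On an undirected network, $z_i=v_ix_i$. Consider $F=\sum_iv_ih_if(s_i)$. Switches towards independent work can only increase $F$. As $x_i\le1$ and $f'\ge0$, Eq. (17) then gives

$$\mathcal LF\ge-\beta\sum_ih_iz_i(s_i-b).$$

By Eq. (4), $\langle\mathcal LF\rangle=-f(0)$. Inserting this in Eq. (5) yields $R_{\rm H}\ge1+2f(0)=R^*$.

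## V. What does an easier return cost?

Pairs close the bistable window, but they do so from both sides: for $\theta_{\rm pair}<b<1$, AI invades experts although it earns less than they do. We show in this section that such a cost is unavoidable on undirected networks at weak selection.

**Result 5.** *For equal rates and every undirected network,*

$$\theta_{\rm ret}-\frac\rho{1+\rho}\;\le\;\frac{3+2\rho}{1+\rho}\,(1-\theta_{\rm ad})\;\le\;3\,(1-\theta_{\rm ad}). \tag{18}$$

*No constant smaller than 3 is valid for all $\rho$.*

The idea is that neighbours can shelter each other only by learning together, and that such an episode cannot end without a skilled AI user facing a non-user. We measure joint learning by $X=\sum_{i,j}w_{ij}\langle h_j\dot s_i\rangle_0$. Let $J=S_{\rm H}-S_{\rm A}$. On an undirected network $W=V-V\Lambda$, so that $Z=\mathrm{tr}(V\Lambda M)$ and $J=\mathrm{tr}(V\Lambda C)$. Equation (11) then gives

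$$X=\rho\,\mathrm{tr}[W(M-C)]=\mathrm{tr}(V\Lambda C)-\rho(Z-J)=(1+\rho)J-\rho Z. \tag{19}$$

We bound $X$ link by link. For a link $\{i,j\}$, set

$$m=\min(s_i,s_j),\qquad \chi=\max(h_i,h_j),\qquad \sigma=(1-h_i)h_js_i+(1-h_j)h_is_j.$$

At almost every time,

$$h_j\dot s_i+h_i\dot s_j\le2\chi\dot m+\rho\sigma. \tag{20}$$

If both agents use AI, both sides vanish. If neither does, the left-hand side is $\rho(2-s_i-s_j)\le2\rho(1-m)=2\dot m$. If only $i$ does, it is $-\rho s_i$, while $\dot m\ge-\rho s_i$ and $\sigma=s_i$. The last case is symmetric.

Now $\int\chi\dot m\,dt$ is the sum of the increments of $m$ over the intervals on which $\chi=1$. It is therefore at most the sum of the values of $m$ at the times when $\chi$ drops to 0. These drops occur at rate at most 1, and only when exactly one of the two agents is a non-user, in which case $m\le\sigma$. Hence $\langle\chi\dot m\rangle_0\le\langle\sigma\rangle_0$.

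Summing Eq. (20) over links, with weights $w_{ij}$, gives $X\le(2+\rho)S_{\rm A}$. Together with Eq. (19), this is Eq. (18).

For pairs with $\nu\to0$, Result 1 forces $\theta_{\rm ad}$ to have the same limit as $\theta_{\rm ret}$. The ratio of $\theta_{\rm ret}-\rho/(1+\rho)$ to $1-\theta_{\rm ad}$ then tends to $(3+\rho)/(1+\rho)$, which approaches 3 as $\rho\to0$. This completes the proof.

These inequalities nearly determine which points $(\theta_{\rm ret},\theta_{\rm ad})$ undirected networks can realise for equal rates. The set of such points is convex. Indeed, for the disjoint union of two communities, with their distributions $q$ mixed in proportions $t$ and $1-t$, the quantities $Z$, $S_{\rm H}$ and $S_{\rm A}$ are the corresponding mixtures. Its closure therefore contains the triangle spanned by the following points, the second of which is computed in Appendix B.

| Community | $\theta_{\rm ret}$ | $\theta_{\rm ad}$ |
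|---|---|---|
| One agent (well mixed) | $1-\frac1{1+\rho}$ | $1$ |
| Large, weakly coupled clique | $1-\frac1{2+2\rho}$ | $1-\frac1{2+2\rho}$ |
| Weakly coupled pair | $1-\frac1{4+2\rho}$ | $1-\frac1{4+2\rho}$ |

By Result 1, the two sides that meet at the clique cannot be crossed, and Eq. (18) converges to the third side as $\rho\to0$. In the limit of slow skills, the attainable region is thus exactly the triangle with vertices $(0,1)$, $(\frac12,\frac12)$ and $(\frac34,\frac34)$.

## VI. Slow erosion and changing partners

We finally consider two ways of exceeding the value $1-1/(4+2\rho_{\rm H})$. The first is to slow erosion.

**Result 6.** *Let $\Theta$ be the supremum of $\theta_{\rm ret}$ over all communities. For $\rho_{\rm A}\le\rho_{\rm H}$,*

$$\frac{\rho_{\rm A}/\rho_{\rm H}}{4+2\rho_{\rm H}}\;\le\;1-\Theta\;\le\;\frac1{2\rho_{\rm H}+\max(4,\,1+\rho_{\rm H}/\rho_{\rm A})}. \tag{21}$$

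The first inequality is Eq. (13). The second combines pairs with a community, constructed in Appendix C, in which a large group follows two independent pairs. While the pairs disagree, the members of the group keep switching, and they practise half of the time. This maintains their skill if erosion is slow.

The best threshold is thus independent of erosion for $\rho_{\rm A}\ge\rho_{\rm H}$, as the well-mixed one is, but it is strictly larger for $\rho_{\rm A}<\rho_{\rm H}/3$. At fixed $\rho_{\rm H}$, its distance to 1 is of exact order $\rho_{\rm A}$ as $\rho_{\rm A}\to0$.

The second way is to let ties change. Suppose that agents observe only their partner, and that all pairs are redrawn uniformly at random at intervals $D$.

**Result 7.** *For any $0<\beta<1$, any rates and any $b<1$, holdouts invade if $D$ is large enough, and AI users do not.*

Call a holdout *seasoned* if, at a redrawing, they have worked independently for the last $D/2$ time units. Their skill is then at least $1-e^{-\rho_{\rm H}D/2}$. While holdouts are rare, their new partner is an AI user, and the disagreement is resolved at total rate 2. If the partner is converted within a time $D/2$, both agents are seasoned at the next redrawing. A seasoned holdout thus leaves, on average, at least

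$$(1-e^{-D})\big[1+\beta(1-b-e^{-\rho_{\rm H}D/2})\big]$$

seasoned holdouts, which exceeds 1 for large $D$. An unskilled holdout becomes seasoned with positive probability. By contrast, an AI user matched with an expert leaves on average $1-\beta(1-b)(1-e^{-2D})<1$ AI users.

## VII. Discussion

We have determined how much the threshold of return of Ref. [5] can gain from a fixed community structure. At weak selection, and for erosion at least as fast as learning, the range of payoffs $b<1$ in which reliance on AI resists lone holdouts can shrink from a width $1/(1+\rho_{\rm H})$ to $1/(4+2\rho_{\rm H})$. This is a factor between 2 and 4, and no choice of sizes, weights or directions of influence does better. For equal rates, the reason is that the two thresholds are tied to a return probability, and that a walk cannot return sooner than at its second step.

The examples also bear on interventions. In a well-mixed population, tools that slow erosion leave the thresholds unchanged [5]. Combined with a suitable network, they can bring the weak-selection threshold of return arbitrarily close to the payoff of experts. Long partnerships that are occasionally redrawn achieve the same at finite selection, without making experts vulnerable to inferior AI.

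Our thresholds concern invasion by a rare behaviour, and we have not described the dynamics after it becomes common. The ceiling is proved at weak selection, with the explicit error of Eq. (8). We do not know the best threshold at fixed $\beta$ over communities with arbitrarily long exit times. Two constants also remain open: the optimal slope in Eq. (18) at fixed $\rho$, which lies between $(3+\rho)/(1+\rho)$ and $(3+2\rho)/(1+\rho)$, and the exact value of $\Theta$ for slow erosion.

## Appendix A: Error of the weak-selection approximation

We run an outbreak $(h,s)$ and a neutral outbreak $(h^0,s^0)$ from the same position, with the basic coupling [8]. An agent whose behaviour agrees in the two copies switches in both at the smaller of the two rates, and in only one at their difference. Otherwise, the two copies of the agent switch independently. Let $\Delta_i=|h_i-h_i^0|$.

As $|s_j-b|\le1$, the current switching rate of agent $i$ in Eq. (3) differs from its neutral value by at most $\beta[(Ph)_i+h_i]$. The neutral rates $(Ph)_i$ and $1-(Ph)_i$ add up to 1, and each changes by at most $(P\Delta)_i$ when $h$ is replaced by $h^0$. Whether $\Delta_i$ is 0 or 1, it follows that

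$$\mathcal L\Delta_i\le(P\Delta)_i-\Delta_i+\beta[(Ph)_i+h_i].$$

Let $U=\max_i\langle\Delta_i\rangle$, which is finite, so that $\langle h_i\rangle\le1+U$. Since $\Delta$ vanishes initially and eventually, integration gives $\Lambda\langle\Delta\rangle\le2\beta(1+U)\mathbf 1$. Hence $U\le2\beta\tau(1+U)$, and $U\le4\beta\tau$ for $\beta\tau\le1/4$.

By Eq. (1),

$$\frac{d}{dt}|s_i-s_i^0|\le-\min(\rho_{\rm H},\rho_{\rm A})\,|s_i-s_i^0|+\max(\rho_{\rm H},\rho_{\rm A})\,\Delta_i,$$

so that $\langle|s_i-s_i^0|\rangle\le\gamma U$. The same estimates hold for $(a,d)$ in an outbreak of AI use.

Each sum in Eqs. (5) and (6) has total weight at most $\sum_iv_i\le\tau$. Its terms are products of at most two factors of behaviour and one of skill, all bounded by 1 in absolute value. Replacing the outbreak by the neutral one thus changes either bracket by at most $(4+\gamma)U\tau\le20\gamma\beta\tau^2$. As $Z\ge1$, this proves Eq. (8).

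## Appendix B: Weakly coupled cliques

Take equal rates, $p_{ij}=(1-\nu)/(n-1)$ for $i\ne j$, and $q$ uniform. Consider three labels: the current labels of $i$ and $j$, and the label of $i$ at an independent exponential time of mean $1/\rho$ in the past. In Eq. (12), the first expectation is the probability that the two labels of $i$ differ. The second is the probability that all three labels differ.

We trace the three lineages backwards in the closed clique, and mark each step independently, with probability $\nu$, as an exit. The total number of steps before they merge has a finite second moment that does not depend on $\nu$. Two distinct labels require at least one mark, and three require at least two. The two probabilities are therefore $O(\nu)$ and $O(\nu^2)$. Since $\sum_iu_i=1$, $\sum_{i,j}w_{ij}\le1/\nu$ and $Z\ge1$, we obtain $\theta_{\rm ad}-\theta_{\rm ret}=O(\nu)$ at fixed $n$.

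Diagonalising $\Lambda$ gives, as $\nu\to0$,

$$G_{ii}\to\frac1n+\Big(1-\frac1n\Big)\frac{\rho}{\rho+n/(n-1)}.$$

Letting then $n\to\infty$, Eq. (10) shows that both thresholds tend to $1-1/(2+2\rho)$.

## Appendix C: A community that benefits from slow erosion

The community consists of two pairs and a group of $N$ agents. A member of a pair looks outside with probability $\nu$, and otherwise at their partner. A member of the group looks at one of the four paired agents with probability $\varepsilon$, and otherwise at another member of the group, uniformly in both cases. The distribution $q$ is uniform on the group.

The total weight $v$ is $1/\varepsilon$ on the group and $1/\nu$ on the pairs. The pairs evolve autonomously, so that $e_i=\nu(2-\nu)$ for their members. For two distinct members $i,j$ of the group, keeping only the links inside the group in $S_{\rm H}$, we have

$$Z\le\frac{e_i}{\varepsilon}+2,\qquad S_{\rm H}\ge\frac{1-\varepsilon}{\varepsilon}\,\mathbb E\big[\mathbf 1_{\alpha_i\ne\alpha_j}\,s_i^{\alpha_i}\big]. \tag{C1}$$

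We fix $\varepsilon$ and let $N\to\infty$ and $\nu\to0$. Consider a time window of length $T$ ending at time 0. We trace back the labels held by $i$ and $j$ at its start, and those that they copy during it. The number of these lineages does not depend on $N$ or $\nu$, and each leaves the group after a geometric number of steps. With probability tending to 1, none of them meets another inside the group or revisits $i$ or $j$. In the limit, they thus reach the two pairs independently and with equal probabilities. Also with probability tending to 1, each pair holds a single label throughout the relevant times. The labels of the two pairs always differ.

In the limit, $i$ and $j$ therefore switch independently between two labels, at rate $1/2$ in each direction. Events before the window change their skills by at most $e^{-\min(\rho_{\rm H},\rho_{\rm A})T}$, so that we may let $T\to\infty$. Then $e_i\to1/2$, and the expectation in Eq. (C1) tends to $m_{\rm H}/2$. Here $m_{\rm H}$ and $m_{\rm A}$ are the stationary mean skills of such an agent as a non-user and as an AI user, and they satisfy

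$$\rho_{\rm H}(1-m_{\rm H})=\tfrac12(m_{\rm H}-m_{\rm A})=\rho_{\rm A}m_{\rm A}.$$

Solving gives

$$1-m_{\rm H}=\frac1{1+2\rho_{\rm H}+\rho_{\rm H}/\rho_{\rm A}},$$

which agrees with the weak-selection skill of non-users at adoption $1/2$ in Ref. [5]. By Eq. (C1), $\Theta\ge(1-\varepsilon)m_{\rm H}/(1+4\varepsilon)$. Letting $\varepsilon\to0$ gives $\Theta\ge m_{\rm H}$, which completes the proof of Eq. (21).
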